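# The Possible Trade-offs between Feedback and Relaying in Primitive Relay Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-receiver memoryless broadcast channels in which Receiver 1 has a noiseless link of rate $c$ to Receiver 2 and a noiseless feedback link of rate $r$ to the transmitter. We ask which functions of $(c,r)$ occur as the largest achievable rate to Receiver 2. For finite-capacity channels on countable alphabets, the uniform closure of these functions consists exactly of the bounded, nonnegative, nondecreasing, concave functions that obey the two cut-set bounds. Finite alphabets suffice to approximate the continuous ones. In particular, feedback alone and relaying alone can both be nearly useless, while together they nearly fill the relay link, even at an arbitrarily small feedback rate. If the two outputs are conditionally independent given the input, feedback at most doubles the largest rate to Receiver 2. The factor two is approached with a feedback rate that is only logarithmic in the capacity.

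## I. Introduction

In a cooperative relay broadcast channel (RBC), one receiver helps another to decode. Such channels were studied in [1]–[3], building on the relaying strategies of [4]. The channel is called *primitive* when the help travels over a separate noiseless link. Even then, the largest rate to the assisted receiver is unknown in general [5].

Feedback has been studied separately. It can enlarge the capacity region of a broadcast channel [6], and for many channels any positive feedback rate does so [7]. Gabbai and Bross [8] used feedback from a relay to make the transmitter and the relay send coherently. Li, Simeone and Yener [9] did so with rate-limited links, for a relay that observes a channel state. In their achievable rates, one bit of feedback adds at most one bit.

Wu [10] combined rate-limited feedback with relaying in the RBC, and obtained rate regions that improve on the known regions using only one of the two. This raises a question about the capacity itself: **which trade-offs between the feedback rate and the relaying rate are possible?** One might expect, for example, that a bit of feedback is worth a bounded number of bits, or that the combination is worth a bounded multiple of its parts.

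We answer this question for the rate to Receiver 2 in the primitive RBC with feedback from Receiver 1. Up to an arbitrarily small uniform error, the only constraints are monotonicity, time sharing and the two cut-set bounds (Theorem 1). Thus both expectations above are false. The rate evaluated in [10] can be an arbitrarily small fraction of capacity, even with unlimited feedback. On countable alphabets, capacity can also jump at zero feedback rate.

The channels behind Theorem 1 have correlated noises, so we next consider conditionally independent outputs. There feedback at most doubles the rate, and this constant is sharp (Theorem 2). The channels in both theorems are built for the purpose and have large alphabets.

The closest earlier results concern a *cooperation facilitator*. Noorzad, Effros, Langberg and Ho [11] showed that a low-rate facilitator that sees both messages of a multiple-access channel can give a large additive gain. The multiplicative gain in their example is at most about two. Kosut, Effros and Langberg [12] found gains of infinite slope in relay channels, with a facilitator that sees both channel outputs. Here the added link carries only what the relay has received, and we prescribe the whole capacity function.

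Our constructions use several known ideas. A relay that observes the destination's noise appears in [13], and a noise term selected from several candidates appears in [12, Sec. IV]. We also use random extractors and expanders [14], [15], density-restoring partitions [16], the rectangle property of protocols [17], and an entropy inequality of Shearer type [18]. The forms we need are proved below.

Section II gives the model and Section III the main results. Section IV compares them with the known rates. Sections V and VI contain the proofs, and Section VII concludes.

*Notations:* Logarithms are to base 2, and $h_2$ is the binary entropy function. Suppose that, given $B=b$, the variable $Z$ lies in a specified finite set $\mathcal Z_b$. Its *deficiency* is
$$\Delta(Z|b)=\log|\mathcal Z_b|-H(Z|B=b)\ge0,$$
and $\Delta(Z|B)$ is the average over $b$. Deficiency obeys the chain rule and does not decrease under conditioning. Conditioning further on $B'$ raises it by at most $H(B')$.

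## II. System Model

A memoryless channel $W(y_1,y_2|x)$ has finite or countable alphabets. We say that it has *finite capacity* if $C^*:=\sup_{P_X}I(X;Y_1,Y_2)$ is finite.

A code of length $n$, with link rate $c$ and feedback rate $r$, consists of

- a message $M$, uniform on $[1:2^{nR}]$;
- channel inputs $X_i(M,F^{i-1})$;
- feedback symbols $F_i(Y_1^i)\in\mathcal F_i$, with $\prod_i|\mathcal F_i|\le2^{nr}$;
- a relay message $K(Y_1^n)\in[1:2^{nc}]$;
- an estimate $\hat M(Y_2^n,K)$ at Receiver 2.

The capacity $C_W(c,r)$ is the supremum of the rates $R$ for which $\Pr[\hat M\ne M]$ can be made to vanish as $n\to\infty$. Requiring the relay link to be used causally gives the same capacity, by a delay of one block.

This is the partially cooperative RBC of [10] with an orthogonal relay link and $R_{\mathrm{fb},1}=r$. The quantity $C_W$ is the largest marginal rate $R_2$, which is the rate used for the comparisons in [10].

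## III. Main Results

Let $\mathscr F$ be the set of bounded functions $f:[0,\infty)^2\to[0,\infty)$ that are concave, nondecreasing in each argument, and satisfy
$$f(c,r)\le f(0,0)+c,\qquad f(c,r)\le\sup_{c'}f(c',0). \tag{1}$$
The two inequalities are the cut-set bounds, written in terms of $f$ alone.

**Theorem 1.**

(a) If $W$ has finite capacity, then $C_W\in\mathscr F$.

(b) For every $f\in\mathscr F$ and $\varepsilon>0$, there is a finite-capacity channel $W$ on countable alphabets with
$$|C_W(c,r)-f(c,r)|\le\varepsilon\qquad\text{for all }c,r\ge0 .$$
If $f$ is continuous, the alphabets can be taken finite.

Hence $\mathscr F$ is the uniform closure of the capacity functions of finite-capacity channels on countable alphabets.

*Proof:* See Section V.

*Remark 1:* In the channels constructed for (b), Receiver 1 can decode at rate at most $\varepsilon$, whatever the feedback rate; see (8). So the theorem also determines their whole capacity region, with common and private messages, to within $\varepsilon$ in each rate.

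**Theorem 2.**

(a) If $W$ has finite capacity and $W(y_1,y_2|x)=W_1(y_1|x)W_2(y_2|x)$, then for all $c,r$,
$$C_W(c,r)\le C_W(c,0)+C_W(0,0)\le2\,C_W(c,0).$$

(b) For every $\varepsilon>0$ and every sufficiently large integer $\ell$, there is a finite-alphabet channel of this form with $C_W(0,0)=\ell$ and
$$C_W(2\ell,0)\le(1+\varepsilon)\ell,\qquad C_W(2\ell,2\log\ell)\ge(2-\varepsilon)\ell .$$
In this channel $Y_2$ is a function of $X$.

*Proof:* See Section VI.

*Remark 2:* Parts (a) of both theorems follow quickly from standard bounds. The substance lies in parts (b), whose converses hold for all codes.

## IV. Comparisons with Feedback Alone, Relaying Alone and Wu's Rate

### A. Both resources versus one

**Corollary 1.** Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and concave, and let $\varepsilon>0$. There is a channel with
$$C_W(0,r)\le\varepsilon,\qquad|C_W(1,r)-\psi(r)|\le\varepsilon\qquad\text{for all }r\ge0 .$$
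Its alphabets are countable, and are finite if $\psi$ is continuous.

*Proof:* Apply Theorem 1(b), with accuracy $\varepsilon/2$, to $f(c,r)=\min\{c,\ \psi(r)+\varepsilon c/2,\ 1\}$. ∎

### B. Capacity versus Wu's rate

Let $W$ have finite alphabets, and let $R_{\rm Wu}(c,r)$ be the marginal rate of Scheme 1 evaluated in [10, Sec. IV-A]. For large $r$ it is the Gabbai–Bross rate. In our model the relay input $X_1$ is seen by Receiver 2 and has $H(X_1)\le c$.

Put $a=C_W(0,0)$ and $\omega=I(\hat Y_1;Y_1|U_0,X,X_1,Y_2)$. The two rate constraints in [10] then imply
$$R\le\min\{c+a-\omega,\ \ I(U_0;Y_1|X_1)+I(X;\hat Y_1,Y_2|U_0,X_1)\} \tag{2}$$
for some pmf $P_{U_0X_1X}P_{\hat Y_1|U_0X_1Y_1}$.

Without feedback and with link rate $c'$, the bound of [4, Theorem 7] achieves the smaller of
$$I(U;Y_1)+I(X;\hat Y_1,Y_2|U)$$
and
$$\min_{j=1,2}I(U;Y_j)+I(X;Y_2|U)+c'-I(\hat Y_1;Y_1|U,X,Y_2),$$
for any $P_{UX}P_{\hat Y_1|UY_1}$. This form is due to [19]; see also [12, Remark 1]. With $U=(U_0,X_1)$ and $c'=c+a$, it is at least the right side of (2). Since $C_W$ is 1-Lipschitz in $c$ (Section V-A), we obtain the following.

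**Corollary 2.** For finite alphabets and every $r$, $\ R_{\rm Wu}(c,r)\le C_W(c,0)+C_W(0,0)$.

### C. Example

Take $\psi(r)=\min\{r/\varepsilon,1\}$ in Corollary 1. The resulting finite-alphabet channel has the rates in Table I.

**Table I. Rate to Receiver 2 in the example**

| Setting | $c$ | $r$ | Rate |
|---|---|---|---|
| Capacity, feedback only | 0 | any | $\le\varepsilon$ |
| Capacity, relaying only | 1 | 0 | $\le\varepsilon$ |
| $R_{\rm Wu}$ | 1 | any | $\le2\varepsilon$ |
| Capacity, both | 1 | $\varepsilon$ | $\ge1-\varepsilon$ |

The choice $\psi(r)=\mathbf 1\{r>0\}$ gives a single channel, on countable alphabets, with $C_W(1,0)\le\varepsilon$ and $C_W(1,r)\ge1-\varepsilon$ for every $r>0$.

## V. Channels with a Prescribed Capacity Function

### A. Necessary conditions

The function $C_W$ is clearly nondecreasing, and it is concave by time sharing. The Markov chain $(M,Y_1^{i-1},Y_2^{i-1})-X_i-(Y_{1,i},Y_{2,i})$ and Fano's inequality give
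$$C_W(c,r)\le\min\Big\{\sup_{P_X}I(X;Y_2)+c,\ \ C^*\Big\}.$$
The supremum equals $C_W(0,0)$. Forwarding finite quantizations of $Y_1$ shows that $\sup_cC_W(c,0)=C^*$, whether or not $C^*$ is finite. This proves Theorem 1(a). The conditions defining $\mathscr F$ are preserved by uniform limits.

For $f\in\mathscr F$, write $f^*=\sup f$. Concavity, nonnegativity and (1) give, for $s,\delta\ge0$,
$$f(c+s,r)\le f(c,r)+s,\qquad f\big((1+\delta)c,(1+\delta)r\big)\le f(c,r)+\delta f^*. \tag{3}$$

### B. Two lemmas

We use the standard fact that a pmf with all probabilities at most $1/t$, for an integer $t$, is a mixture of uniform pmfs on sets of size $t$.

**Lemma 1** (cf. [14]). Let $\ell,k\ge1$ and $m\ge0$ be integers, and let $t=3k(\ell+m+k)$. There is a function $h:\{0,1\}^\ell\times\{0,1\}^m\to[1:k]$ with the following property. For every $U$ with $\max_u\Pr[U=u]\le1/t$, fewer than $kt$ values $\pi$ satisfy
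$$\max_j\Pr[h(U,\pi)=j]>2/k .$$
We call these values *bad* for the law of $U$.

*Proof:* Choose $h$ uniformly at random. Fix $j$ and a $t\times t$ subrectangle of the domain. By the Chernoff bound, $h$ equals $j$ at more than $2t^2/k$ of its entries with probability at most $e^{-t^2/(3k)}=e^{-t(\ell+m+k)}$. There are at most $k2^{t(\ell+m)}$ choices of $j$ and the subrectangle, so some $h$ avoids all these events.

By the mixture fact, for each $j$ fewer than $t$ values $\pi$ then have $\Pr[h(U,\pi)=j]>2/k$. ∎

**Lemma 2** (cf. [16]). Let $Z_1,\dots,Z_N$ take finitely many values, and let $\lambda_1,\dots,\lambda_N\ge0$. There is a function $G$ of $Z^N$ that determines a set $\mathcal I\subseteq[1:N]$ and the values $Z_{\mathcal I}$, such that
$$H(G)\le\mathbb E\sum_{i\in\mathcal I}(\lambda_i+2).$$
Moreover, for every value of $G$ and every $\mathcal J$ disjoint from $\mathcal I$,
$$\max_z\Pr[Z_{\mathcal J}=z\,|\,G]\le2^{-\sum_{j\in\mathcal J}\lambda_j}.$$

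*Proof:* Start with $\mathcal I=\emptyset$. As long as some pair $(\mathcal J,z)$ violates the last inequality given the answers so far, take the first such pair and ask whether $Z_{\mathcal J}=z$. If the answer is yes, add $\mathcal J$ to $\mathcal I$. No question is repeated, so the procedure stops. Let $G$ be the sequence of answers.

If a question has conditional probability $q$ of "yes", its answer has entropy
$$h_2(q)\le q\log(e/q)\le q\sum_{j\in\mathcal J}(\lambda_j+2).$$
Sum over the questions by the chain rule. The sets answered "yes" partition $\mathcal I$, which gives the bound on $H(G)$. ∎

### C. Channel construction

Fix $f\in\mathscr F$ and a rational $\delta\in(0,1/2]$ with $\delta(6+2f^*)\le\varepsilon$. Put $a=f(0,0)$. By (1), there is a multiple $c^*$ of $\delta$ with $f(c^*,0)\ge f^*-\delta$.

*1) Targets:* Consider the points of $\{0,\delta,\dots,c^*\}\times\mathbb Q_{\ge0}$. For every $(c,r)$, one of them satisfies
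$$\bar c\le c,\qquad\bar r\le r,\qquad f(\bar c,\bar r)\ge f(c,r)-2\delta. \tag{4}$$
For $c\ge c^*$, take $(c^*,0)$. Otherwise round $c$ down, apply (3), and use that $f(\bar c,\cdot)$ is continuous on $(0,\infty)$.

If $f$ is continuous, finitely many of the points suffice for (4), because each $f(\bar c,\cdot)$ is bounded, monotone and continuous. In that case keep only finitely many.

Discard the points at which $f\le a+\delta$, and number the rest as $(c_\nu,r_\nu)$, $\nu=1,2,\dots$. If none remains, the channel will consist of the direct link below alone. Put
$$g_\nu=f(c_\nu,r_\nu)-a-\delta,\qquad\eta_\nu=g_\nu/c_\nu .$$
By (1), $0<\eta_\nu<1$.

*2) Parameters:* Let $k_\nu=1$ if $r_\nu=0$. Otherwise let
$$k_\nu=\big\lceil2\max\{c^*,r_\nu\}/(\delta c_\nu)\big\rceil .$$
Choose an integer $\ell_\nu$ for which $m_\nu=\ell_\nu r_\nu/c_\nu$ is an integer, and put $p_\nu=c_\nu/\ell_\nu$. Thus $p_\nu\ell_\nu=c_\nu$ and $p_\nu m_\nu=r_\nu$. Let $t_\nu$ and $h_\nu$ come from Lemma 1 with parameters $(\ell_\nu,m_\nu,k_\nu)$.

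Since $\log t_\nu=O(\log\ell_\nu)$, we can take $\ell_\nu$ so large that
$$p_\nu\big(\nu+\log(1/\delta)+\log(2k_\nu t_\nu)+2\big)\le\delta, \tag{5}$$
and, when $r_\nu>0$,
$$1+\log(k_\nu t_\nu)\le\delta m_\nu,\qquad h_2(p_\nu)<\delta r_\nu. \tag{6}$$

*3) Channel law:* The input is $X=(D,\nu,L,U)$. It consists of a direct symbol $D$, a *mode* $\nu$, a side symbol $L\in[1:2k_\nu]$ and a *payload* $U\in\{0,1\}^{\ell_\nu}$. The symbol $D$ reaches Receiver 2 over a *direct link*, which is an independent finite-alphabet erasure channel of capacity $a$.

The rest of the channel is *idle* with probability $1-p_\nu$, and then both receivers see $0$. Otherwise it is *active*. It then draws an independent uniform *seed* $\Pi\in\{0,1\}^{m_\nu}$ and independent uniform *pads* $S_1,\dots,S_{k_\nu}\in\{0,1\}^{\ell_\nu}$, and sets
$$J=h_\nu(U,\Pi),\qquad\tilde U=U\oplus S_J .$$
Receiver 1 sees $(\nu,L,\Pi,S_1,\dots,S_{k_\nu})$. Receiver 2 sees $(\nu,\tilde U)$ with probability $\eta_\nu$, and $(\nu,\mathrm{erasure})$ otherwise.

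The alphabets are finite if there are finitely many modes. The point of the construction is that Receiver 1 holds the correct pad, but the pointer $J$ to it depends on both the payload and the seed.

### D. Coding scheme

Fix $\nu$ and use this mode throughout, over many blocks of length $n$. The direct link carries an independent message at any rate below $a$.

*1) Encoding:* In each block, the payloads form a codeword for an erasure channel. After the block, Receiver 1 feeds back the active positions and their seeds. With high probability this takes $n(h_2(p_\nu)+r_\nu+o(1))$ bits.

The transmitter computes the pointers of the active uses, which take $n(p_\nu\log k_\nu+o(1))$ bits. It sends them in the next block on the side symbols. These form an erasure channel of capacity $p_\nu\log(2k_\nu)$, which suffices. If $r_\nu=0$, then $k_\nu=1$ and neither step is needed.

*2) Receiver 1's relaying:* Receiver 1 decodes the pointers and forwards the selected pads. This takes $n(c_\nu+o(1))$ bits per block.

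*3) Receiver 2's decoding:* Receiver 2 knows the active positions and removes the pads. It then sees the payloads through an erasure channel of capacity $p_\nu\eta_\nu\ell_\nu=g_\nu$.

By (6), this gives $C_W((1+\delta)c_\nu,(1+\delta)r_\nu)\ge a+g_\nu$. Since $C_W(0,0)\ge a$, concavity gives
$$C_W(c_\nu,r_\nu)\ge a+\frac{g_\nu}{1+\delta}\ge f(c_\nu,r_\nu)-\delta-\delta f^* .$$
At the discarded points, $C_W\ge a\ge f-\delta$. Hence (4) yields $C_W\ge f-3\delta-\delta f^*$ everywhere.

### E. Converse

Fix any code with link rate $c$ and feedback rate $r$. Let $N_i$ be the mode at time $i$ if that use is active, and $N_i=0$ otherwise. Let $A_i=(\Pi_i,S_i)$, where $S_i$ collects the pads $S_{i,j}$. At idle times, regard $L_i,U_i,\tilde U_i,A_i$ as empty. Thus $Y_{1,i}=(N_i,L_i,A_i)$.

Let $\Theta$ consist of $M$ and the independent coins that decide which uses are active. Then $(N_i,L_i,U_i)$ is a function of $(\Theta,F^{i-1})$. Given $(\Theta,Y_1^{i-1})$, the variable $A_i$ is uniform on the set specified by $N_i$.

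Let $w_\nu$ be the expected fraction of times at which mode $\nu$ is chosen. The expected number of active uses in mode $\nu$ is $nw_\nu p_\nu$.

*1) Receiver 1 learns little.* Bound $H(N_i)$ by its cross-entropy with the weights $1-\delta$ at $0$ and $\delta2^{-\nu}$ at $\nu$. Using $-\log(1-\delta)\le2\delta$ and (5), we get
$$\sum_iH(N_i)+\mathbb E\sum_{i\text{ active}}\big(\log(2k_{N_i}t_{N_i})+2\big)\le3n\delta. \tag{7}$$
Since $A_i$ is uniform given $(\Theta,Y_1^{i-1})$,
$$I(\Theta;Y_1^n)\le\sum_iH(N_i,L_i)\le3n\delta. \tag{8}$$

*2) The transcript.* Let $T_0=(N^n,L^n,F^n)$. The event $T_0=\tau$ is the intersection of two conditions:

- given the feedback recorded in $\tau$, the variable $\Theta$ produces the recorded $(N^n,L^n)$;
- given the recorded $(N^n,L^n)$, the array $A^n$ produces the recorded feedback.

Let $\alpha(\tau)$ be the fraction of arrays that satisfy the second condition. Given $T_0=\tau$, the array $A^n$ is uniform on those arrays and independent of $\Theta$. Also, $\Pr[T_0=\tau|\Theta]$ is either $0$ or $\alpha(\tau)$. Therefore
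$$\Delta(A^n|T_0)=\mathbb E\log\frac1{\alpha(T_0)}=H(T_0|\Theta)\le nr .$$

For each value of $T_0$, apply Lemma 2 to the active payloads with $\lambda_i=\log t_{N_i}$. This gives $G$ and $\mathcal I$. Put $T=(T_0,G)$. Given $T_0$, the variable $G$ is a function of $\Theta$. Hence $\Theta$ and $A^n$ remain independent given $T$, and
$$\Delta(A^n|T)\le nr,\qquad\Delta(A^n|T,K)\le n(c+r). \tag{9}$$

For an active $i\notin\mathcal I$, the law of $U_i$ given $T$ satisfies the hypothesis of Lemma 1. Put $i$ in the set $\mathcal P$ if $r_{N_i}=0$ or if $\Pi_i$ is bad for this law. Put it in $\mathcal Q$ otherwise. Roughly, $\mathcal P$ contains the uses that have been paid for with feedback.

Let $\Sigma=(N^n,\mathcal I,\mathcal P)$. It is a function of $(T,\Pi^n)$, and (7) gives $H(\Sigma)\le3n\delta$.

*3) The rate.* Given $\Sigma=\sigma$, order the active uses as follows: first $\mathcal I$, then $\mathcal Q$, then $\mathcal P$, each in time order. Write $\prec i$ for the uses that precede $i$ in this order, and define
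$$\gamma_i(\sigma)=\Delta(\tilde U_i\,|\,\tilde U_{\prec i},\Theta,K,\sigma)\in[0,\ell_{N_i}].$$
Set
$$u_\nu=\frac1{nc_\nu}\,\mathbb E\!\!\sum_{i\in\mathcal Q:\,N_i=\nu}\!\!\gamma_i(\Sigma),\qquad v_\nu=\frac1{nc_\nu}\,\mathbb E\!\!\sum_{i\in\mathcal P:\,N_i=\nu}\!\!\gamma_i(\Sigma).$$
Then $u_\nu+v_\nu\le w_\nu$.

Let $B=(K,\Sigma,\tilde U_{\mathcal I})$. Since $T$ determines $U_{\mathcal I}$, the variable $B$ is a function of $(Y_1^n,G)$. By Lemma 2 and (7),
$$I(M;B)\le\sum_iH(N_i,L_i)+H(G|T_0)\le3n\delta .$$

Let $\mathcal E$ be the set of active uses that are not erased at Receiver 2. Given $N^n$, it is independent of $(\Theta,Y_1^n)$, and it contains an active $i$ with probability $\eta_{N_i}$. The chain rule in the above order gives
$$I(M;\mathcal E,\tilde U_{\mathcal E}|B)\le\Delta(\tilde U_{\mathcal E\setminus\mathcal I}\,|\,\Theta,B,\mathcal E)\le\mathbb E\sum_{i\in\mathcal P\cup\mathcal Q}\eta_{N_i}\gamma_i(\Sigma).$$

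The noise of the direct link is independent of all these variables and of $D^n$. So that link adds at most $na$ to the mutual information. Therefore
$$\frac1nI(M;Y_2^n,K)\le a+3\delta+\sum_\nu g_\nu(u_\nu+v_\nu). \tag{10}$$

*4) Every useful packet costs relay rate.* Given $(\Theta,Y_1^{i-1})$, the variable $\tilde U_i$ is uniform. Hence $H(N^n,\tilde U^n|\Theta)\ge\mathbb E\sum_{i\text{ active}}\ell_{N_i}$, and the latter is at most $nc^*<\infty$. It follows that
$$\mathbb E\sum_{i\text{ active}}\gamma_i(\Sigma)=\Delta(\tilde U^n|\Theta,K,\Sigma)\le H(K,\Sigma)\le n(c+3\delta).$$
Thus
$$\sum_\nu(u_\nu+v_\nu)c_\nu\le c+3\delta. \tag{11}$$

*5) Packets in $\mathcal P$ cost feedback.* Fix $T=\tau$ and an active $i\notin\mathcal I$ whose mode $\nu$ has $r_\nu>0$. Let $q=\Pr[i\in\mathcal P|\tau]$. Fewer than $k_\nu t_\nu$ seeds are bad, so
$$H(\Pi_i|\tau)\le1+\log(k_\nu t_\nu)+(1-q)m_\nu .$$
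By (6), $q\le\Delta(\Pi_i|\tau)/m_\nu+\delta$.

Put
$$\rho_\nu=\frac1n\sum_\tau\Pr[T=\tau]\sum_{i:N_i=\nu}\Delta(\Pi_i|\tau).$$
Then $\sum_\nu\rho_\nu\le r$ by (9). Since $\gamma_i\le\ell_\nu$, the bound on $q$ gives $v_\nu\le\rho_\nu/r_\nu+\delta w_\nu$ whenever $r_\nu>0$. Hence the numbers $v'_\nu=\max\{v_\nu-\delta w_\nu,0\}$ satisfy
$$\sum_\nu v'_\nu r_\nu\le r. \tag{12}$$

*6) Packets in $\mathcal Q$ are expensive.* Let $\Xi=(T,\Pi^n,K)$, which determines $\Sigma$. Fix $\Xi=\xi$. Then $\Theta$ is independent of the pads, and it has the same law as it has given $T$ alone. Each $J_i$ is a function of $\Theta$.

For $i\in\mathcal Q$ the seed is not bad, so $\Pr[J_i=j|\xi]\le2/k_{N_i}$ for every $j$. Consequently,
$$
\begin{aligned}
\Delta(\tilde U_i|S_{\prec i},\Theta,\xi)&=\sum_j\Pr[J_i=j|\xi]\;\Delta(S_{i,j}|S_{\prec i},\xi)\\
&\le\frac2{k_{N_i}}\,\Delta(S_i|S_{\prec i},\xi).
\end{aligned}
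$$
The variables $(\tilde U_{\prec i},K)$ are functions of $(S_{\prec i},\Theta,\Xi)$. So $\gamma_i(\sigma)$ is at most the average of the left side given $\Sigma=\sigma$.

Multiply by $k_{N_i}$, sum over $\mathcal Q$, and use the chain rule and (9). This gives
$$\sum_\nu u_\nu k_\nu c_\nu\le\frac2n\,\Delta(S^n|\Xi)\le2(c+r).$$
We have $u_\nu=0$ when $r_\nu=0$. By the choice of $k_\nu$,
$$\sum_\nu u_\nu\max\{c^*,r_\nu\}\le\delta(c+r). \tag{13}$$

*7) Combining the costs.* Let $\beta=c/(c+r)$. If $c+r=0$, then every $u_\nu$ is zero and we take $\beta=0$. Form a mixture of points with

- weight $v'_\nu+(1-\beta)u_\nu$ on $(c_\nu,r_\nu)$, for each $\nu$;
- weight $\beta u_\nu$ on $(c^*,0)$, for each $\nu$;
- the remaining weight on $(0,0)$.

Both $f(c_\nu,r_\nu)$ and $f(c^*,0)$ are at least $a+g_\nu$. By (11)–(13), the mean of the mixture is at most $((1+\delta)c+3\delta,\ (1+\delta)r)$ in each coordinate.

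Apply concavity and monotonicity to finite sets of modes, pass to the limit, and use (3). This gives
$$a+\sum_\nu g_\nu(u_\nu+v'_\nu)\le f(c,r)+3\delta+\delta f^* .$$
Also, $\sum_\nu g_\nu(v_\nu-v'_\nu)\le\delta f^*$. By (10) and Fano's inequality,
$$C_W(c,r)\le f(c,r)+6\delta+2\delta f^* .$$
In particular, $C^*=\sup_cC_W(c,0)$ is finite. Together with Section V-D, this proves Theorem 1(b). ∎

## VI. Channels with Conditionally Independent Outputs

### A. The upper bound

Let $C_1=\sup_{P_X}I(X;Y_1)$. Conditional independence gives $C^*\le C_1+C_W(0,0)$. By Section V-A,
$$C_W(c,r)\le C_W(0,0)+\min\{c,C_1\}.$$
Receiver 1 can decode and forward at any rate below $\min\{c,C_1\}$ without feedback. Hence $\min\{c,C_1\}\le C_W(c,0)$, which proves Theorem 2(a).

### B. Channel construction

Put $\delta=\min\{\varepsilon,1\}/8$ and
$$k=\lceil12/\delta^2\rceil,\qquad\lambda=\lceil\log(k/\delta^2)\rceil,\qquad w=\lceil3\lambda/\delta\rceil,\qquad d=\lceil(4\ell+8)/\delta^2\rceil .$$
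Of these, only $d$ depends on $\ell$.

**Lemma 3** (cf. [15]). For each $s\ge1$ there is a function $\phi_s:\{0,1\}^{2\ell}\times[1:d]\to\{0,1\}^s$ such that the following hold for $\Pi$ uniform on $[1:d]$.

(i) If $|\mathcal A|\le2^{s-\lambda}$, then $\mathbb E|\phi_s(\mathcal A,\Pi)|\ge(1-\delta)|\mathcal A|$.

(ii) If $U$ is independent of $\Pi$ and $\max_u\Pr[U=u]\le2^{-s-\lambda}$, then $(\Pi,\phi_s(U,\Pi))$ is within $\delta$ of uniform in total variation.

*Proof:* Choose $\phi_s$ uniformly at random.

For (i), let $|\mathcal A|=b$ and expose the $db$ values in turn. Each repeats an earlier value under the same seed with conditional probability at most $2^{-\lambda}\le\delta/2$. By Hoeffding's inequality, more than $\delta db$ repeats occur with probability at most $e^{-\delta^2db/2}$. The union bound over all $\mathcal A$ is at most $\sum_{b\ge1}2^{2\ell b}e^{-(2\ell+4)b}<1/2$.

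For (ii), it suffices to take $U$ uniform on a set of size $b=2^{s+\lambda}$. A given subset of $[1:d]\times\{0,1\}^s$ exceeds its uniform probability by more than $\delta$ with probability at most $e^{-2\delta^2db}$. The number of choices of the two sets is at most $2^{2\ell b+d2^s}\le e^{(2\ell+\delta^2d)b}$. So this union bound is at most $e^{-8}$. ∎

The channel input is $X=(L,U)$, with $L\in\{0,1\}^\lambda$ and $U\in\{0,1\}^{2\ell}$. Receiver 2 sees the first $\ell$ bits of $U$, so $C_W(0,0)=\ell$.

The channel draws, independently and uniformly, a length $\Lambda\in[\ell+\lambda+1:\ell+\lambda+w]$, a seed $\Pi\in[1:d]$ and a position $J\in[1:k]$. Put $Z=\phi_\Lambda(U,\Pi)$. Receiver 1 sees
$$Y_1=(L,\Lambda,\Pi,S_1,\dots,S_k).$$
Here $S_J=Z$, and the other $S_j$ are independent uniform *decoys* of length $\Lambda$.

We take $\ell$ so large that $\delta\ell\ge4$, $\ \log(wd)\le2\log\ell$ and $\lambda+w+2\log\ell\le\ell$.

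### C. Coding scheme

Receiver 1 feeds back $(\Lambda_i,\Pi_i)$. The transmitter computes $Z_i$ and sends its first $\lambda$ bits as $L_{i+1}$. Receiver 1 lets $\hat Z_i$ be the first candidate $S_{i,j}$ with this prefix, and forwards $(\Lambda_i,\Pi_i,\hat Z_i)$. These messages fit the rates $r=2\log\ell$ and $c=2\ell$.

This creates a memoryless channel from $U$ to $(Y_2,\Lambda,\Pi,\hat Z)$, in which $\Pr[\hat Z\ne Z]\le k2^{-\lambda}\le\delta$.

Let $U$ be uniform. Given $Y_2$, it is uniform on a set of size $2^\ell\le2^{\Lambda-\lambda}$. By Lemma 3(i), it can be recovered from $(Y_2,\Lambda,\Pi,\hat Z)$ with error probability at most $2\delta$. Fano's inequality and the channel coding theorem give
$$C_W(2\ell,2\log\ell)\ge2\ell-1-2\delta\ell .$$

### D. Converse without feedback

Take a code with $c=2\ell$ and $r=0$. Revealing $L^n$ costs at most $n\lambda$ bits. So fix $L^n$, let $U^n$ have an arbitrary law, and consider $I(U^n;K,Y_2^n)$. We show that, at most times, Receiver 1 either decodes $U_i$ or cannot locate $Z_i$ among the decoys.

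*1) Heavy and light symbols.* Let $\mu_i$ be the law of $U_i$ given all outputs of Receiver 1 except the $i$th. The variables $\Lambda_i,\Pi_i,J_i$ are independent of $U_i$ and of those outputs. Call a value $u$

- *heavy* if $\mu_i(u)\ge2^{-\Lambda_i+\lambda}$;
- *light* if $\mu_i(u)\le2^{-\Lambda_i-2\lambda}$.

Given $\mu_i(U_i)$, at most $3\lambda$ values of $\Lambda_i$ make $U_i$ neither heavy nor light. So this happens with probability at most $3\lambda/w\le\delta$.

*2) Heavy symbols are decoded.* List the heavy values $u_1,u_2,\dots$ in decreasing order of $\mu_i$. There are at most $2^{\Lambda_i-\lambda}$ of them. Let $\hat U_i$ be the first whose image under $\phi_{\Lambda_i}(\cdot,\Pi_i)$ is among the $k$ candidates. If there is none, let $\hat U_i$ be a fixed string.

Some decoy equals the image of a heavy value with probability at most $k2^{-\lambda}\le\delta$. Let $e_b$ be the probability, over $\Pi_i$, that $u_b$ has the same image as an earlier value. Lemma 3(i) gives $e_1+\dots+e_b\le\delta b$ for every $b$. Summation by parts then gives $\sum_b\mu_i(u_b)e_b\le\delta$. Thus
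$$\Pr[U_i\text{ heavy},\ \hat U_i\ne U_i]\le2\delta. \tag{14}$$

*3) Light symbols stay hidden.* Let $\mathcal I_i\subseteq[1:k]$ be any set determined by $Y_1^n$. We claim that
$$\Pr[U_i\text{ light},\ J_i\in\mathcal I_i]\le\mathbb E|\mathcal I_i|/k+2\delta. \tag{15}$$

Condition on $\Lambda_i$ and on the other outputs. If the light values have total mass below $\delta$, the bound is immediate. Otherwise, condition also on $U_i$ being light. Its probabilities are then at most $2^{-\Lambda_i-2\lambda}/\delta\le2^{-\Lambda_i-\lambda}$.

By Lemma 3(ii), the triple $(\Pi_i,S_i,J_i)$ is within $\delta$ of uniform. The function $\mathbf 1\{J_i\in\mathcal I_i\}-|\mathcal I_i|/k$ takes values in $[-1,1]$ and has mean zero under the uniform law. Its true conditional mean is therefore at most $2\delta$, and (15) follows.

*4) Few candidates are described.* Let $K'=(K,\hat U^n,\Lambda^n,\Pi^n)$. For each value of $K'$, apply Lemma 2 to the $nk$ candidates $S_{i,j}$, with thresholds $(1-\delta)\Lambda_i$. This gives $G$ and a set $\mathcal I\subseteq[1:n]\times[1:k]$, both determined by $Y_1^n$.

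Since $G$ determines the candidates in $\mathcal I$, and $\Lambda_i\ge\ell$,
$$H(S^n|K')\le H(G|K')+H(S^n|K',G)\le k\,\mathbb E\sum_i\Lambda_i-(\delta\ell-2)\,\mathbb E|\mathcal I| .$$
On the other hand, the decoys are uniform and $H(K,\hat U^n)\le4n\ell$. So
$$H(S^n|K')\ge(k-1)\,\mathbb E\sum_i\Lambda_i-4n\ell .$$
Using $\Lambda_i\le2\ell$ and $\delta\ell\ge4$, we obtain $\mathbb E|\mathcal I|\le12n/\delta\le\delta kn$.

Define
$$\mathcal D=\{i:\hat U_i=U_i\},\qquad\mathcal O=\{i:(i,J_i)\notin\mathcal I\}.$$
Apply (15) with $\mathcal I_i=\{j:(i,j)\in\mathcal I\}$. Together with Step 1 and (14), this gives
$$\mathbb E|\mathcal D|+\mathbb E|\mathcal O|\ge(1-6\delta)n. \tag{16}$$

*5) The rate.* Given $(K',G)$, each value of $(Z^n,J^n)$ fixes the candidates $S_{i,J_i}$ for $i\in\mathcal O$, and these lie outside $\mathcal I$. By Lemma 2, that value has conditional probability at most $2^{-(1-\delta)\ell|\mathcal O|}$. Hence
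$$H(Z^n|K',G,J^n)\ge(1-\delta)\ell\,\mathbb E|\mathcal O|-n\log k .$$

The variables $(J^n,\Lambda^n,\Pi^n)$ are independent of $U^n$. Given them, $U^n-Z^n-(K',G)$ is a Markov chain. Therefore
$$I(U^n;K',G,J^n)\le n(\ell+\lambda+w+\log k)-(1-\delta)\ell\,\mathbb E|\mathcal O| .$$

Revealing $\mathcal D$ costs at most $n$ further bits and determines $U_{\mathcal D}$. After that, $Y_2^n$ has entropy at most $\ell(n-\mathbb E|\mathcal D|)$. Adding these terms and using (16), we get
$$\frac1nI(U^n;K,Y_2^n)\le(1+7\delta)\ell+\lambda+w+\log k+1 .$$

Restoring the cost of $L^n$ and applying Fano's inequality gives
$$C_W(2\ell,0)\le(1+7\delta)\ell+2\lambda+w+\log k+1 .$$
The terms after the first do not depend on $\ell$. Together with Section VI-C, this proves Theorem 2(b) for all large $\ell$. ∎

## VII. Conclusion

For primitive RBCs with feedback from the relaying receiver, we determined, up to uniform closure, how the largest rate to the assisted receiver can depend on the relaying and feedback rates. Monotonicity, concavity and the two cut-set bounds are the only general constraints. When the outputs are conditionally independent, feedback gains at most a factor of two, and this factor is sharp.

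Two questions remain open here. Our example of a jump at zero feedback rate uses countable alphabets, and we do not decide whether such a jump can occur on finite ones. Our converses also use the fact that Receiver 2 is silent, so the corresponding characterization for the fully cooperative channels of [10] would need a further argument.
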